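# Optimal Routing Between Alternate Paths: A Short Switch-Curve Proof and Counterexamples to JSQ+b

Claude

*Autonomous unpublished manuscript*

**Abstract.** A router splits Poisson traffic between two groups of unit-rate exponential channels. Group 1 has $m_1$ channels, group 2 has $m_2$, and the path behind group 1 is slower by $d>0$. Elhafsi and Molle state that the policy minimizing mean delay has a monotone switch curve, and that it is the biased shortest-queue rule JSQ+b. Both statements are false in general, so their theorem has no proof at full strength. We give a short proof of the switch-curve statement when $m_1=1$ or $d\le 1/m_2$, using neither convexity nor value iteration. For every $m_1\ge2$, every $m_2$ and every stable arrival rate, both statements fail on an interval of values of $d$. The left end of this interval tends to $1/m_2$ in light traffic. For $m_1=m_2=1$ and each stable load of at least 50%, there is an open set of values of $d$ for which no JSQ+b rule is optimal.

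**Keywords:** Threshold routing; Markov decision process; Switch curve; Maximum principle; Multi-server queues.

## I. Introduction

Suppose a router can reach a destination through either of two output ports, each with its own queue and its own group of channels. Port 2 leads to the faster path, so packets should use port 1 only when port 2 is sufficiently congested. The question is where the change of port should occur.

Elhafsi and Molle [1] give an answer in two parts. Let $i$ and $j$ be the numbers of packets at ports 1 and 2.

- **(S)** If port 1 is optimal in state $(i,j)$, then it is optimal in all states $(i,j+k)$ and $(i-k,j)$ with $k\ge0$ [1, Theorem 1].
- **(J)** For some $b$, the policy JSQ+b is optimal. It chooses port 1 exactly when $j/m_2-i/m_1>b$.

The proofs are deferred to a dissertation, which we have not consulted. We show that both statements are false in the generality claimed. We then prove (S) for exactly those group sizes for which it holds at all loads and delay differences, namely $m_1=1$. We also prove it for all group sizes when $d\le1/m_2$.

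For single servers, the switch curve is due to Hajek [2]. Xu and Zhao [8] study such curves and their asymptotics when jockeying is allowed. The simplest proof we know is Hajek's induction, in the operator form given by Koole [4]. It carries three second-difference inequalities through value iteration, with a case analysis of the minimizing actions. The same three inequalities are asserted in [1, Proposition 1]. Koole [5] discusses extending this method to multi-server queues, and Wang et al. [7] recently applied it to a related three-server problem. For two server groups, Houck [3] found by simulation that shortest-delay routing is nearly optimal.

Our proof needs no second-difference inequality. We write one equation for the cost difference between the two actions, observe that its sign spreads along half-rows and half-columns, and trace the switch curve one step at a time. Coupling, the vanishing-discount method [6] and the discrete maximum principle are classical. We know of no earlier source for the tracing argument or the counterexamples.

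Section II sets up the model and Section III proves the switch-curve theorem. Section IV gives the counterexamples, Section V illustrates them, and Section VI lists what remains open.

## II. Model Description and Formulation

### 1. Model Description

The model is that of [1].

*States:* The state $(i,j)$ counts the packets at the two queues, including those in service. Column $i$ and row $j$ are the sets of states with that first and second coordinate, respectively.

*Events:* Packets arrive at rate $\lambda$, where $0<\lambda<m_1+m_2$. They depart at rates $\mu_1(i)=\min(i,m_1)$ and $\mu_2(j)=\min(j,m_2)$.

*Decision:* Each arrival is assigned irrevocably to one queue.

*Costs:* A packet that finds $n$ others at queue $k$ has mean wait $w_k(n)=(n+1-m_k)^+/m_k$. Queue 1 adds a further delay $d>0$.

*Criterion:* We minimize the long-run mean cost per packet, starting from the empty state, and call the minimum $T^*$.

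### 2. Dynamic Programming Formulation

By Little's law, we may instead charge cost at rate $c=i+j+\lambda d\,\mathbf 1\{\text{queue 1 is selected}\}$. The minimal average cost is then $g=\lambda(1+T^*)$. For a function $h$ on the states, put

$$A(i,j)=h(i+1,j)-h(i,j),\qquad B(i,j)=h(i,j+1)-h(i,j),$$

$$M=\min(d+A,\,B),\qquad D=d+A-B.$$

The optimality equation is

$$g=i+j+\lambda M(i,j)-\mu_1(i)A(i-1,j)-\mu_2(j)B(i,j-1).\tag{1}$$

Terms with a zero coefficient are omitted throughout. Queue 1 is an optimal action when $D\le0$, and queue 2 when $D\ge0$.

This agrees with the formulation in [1]. If $h$ solves (1), then

$$f(i,j)=h(i,j)-\sum_{n<i}w_1(n)-\sum_{n<j}w_2(n)-(1+T^*)(i+j)$$

is a fixed point of the recursion there, and the two quantities compared in its Algorithm 1 differ by $D(i,j)$.

The following facts are standard in kind [6], and we include a proof. From now on, $h$ denotes the solution they provide. Section III uses only part (a).

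**Lemma 1.** *For each $d>0$, equation (1) has a solution $(g,h)$ with these properties.*

*(a) $0\le h(i,j)\le C(1+i+j)^2$ for some $C$. Also $A(i,j)\ge1+w_1(i)$ and $B(i,j)\ge1+w_2(j)$.*

*(b) The minimal average cost is $g$, and a policy that always takes an optimal action attains it. A stationary policy costs more than $g$ if it takes a non-optimal action in a state that it can reach from $(0,0)$.*

*(c) Each $h(i,j)$ is continuous in $d$.*

*Proof.* Let $V_\alpha$ be the optimal cost at discount rate $\alpha$, let $h_\alpha=V_\alpha-V_\alpha(0,0)$, and let $\tau$ be the first time the system is empty. Then

$$h_\alpha(x)=\inf\ \mathbb E_x\int_0^\tau e^{-\alpha t}\bigl(c_t-\alpha V_\alpha(0,0)\bigr)\,dt,$$

where the infimum is over policies. Splitting arrivals at random in the ratio $m_1:m_2$ gives two independent stable multi-server queues. Their average cost is finite, and their expected cost until $\tau$ is at most quadratic in $x$. This bounds $\alpha V_\alpha(0,0)$ and $h_\alpha$ from above, uniformly as $\alpha\to0$.

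Next, let a system copy the routing decisions of a system that starts with one extra packet at queue $k$. Give that packet lowest preemptive priority, and couple the other service times. Its sojourn is at least the time $\sigma$ it would take without later arrivals, and $\mathbb E\sigma=1+w_k(x_k)$. Hence

$$V_\alpha(x+e_k)-V_\alpha(x)\ge\mathbb E\int_0^\sigma e^{-\alpha t}\,dt.$$

Along a subsequence $\alpha\to0$, the pair $(\alpha V_\alpha(0,0),h_\alpha)$ therefore converges pointwise to a solution $(g,h)$ of (1) satisfying (a). By the Abelian inequality, no policy has average cost below $g$. By Dynkin's formula and $h\ge0$, a policy taking optimal actions has average cost at most $g$.

Now define

$$H(x;d,\gamma)=\inf\ \mathbb E_x\int_0^\tau(c_t-\gamma)\,dt.$$

From any given finite set of states, the system empties within unit time with probability bounded away from zero. The expected time spent in that set before $\tau$ is thus bounded uniformly over policies. It follows that $H$ is finite, and that a policy has finite value exactly when $\mathbb E_x\int_0^\tau(i_t+j_t)\,dt<\infty$. Dominated convergence gives $h\le H(\cdot\,;d,g)$. Dynkin's formula for a policy taking optimal actions gives the reverse inequality. So $h=H(\cdot\,;d,g)$.

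The functions $H(x;\cdot,\cdot)$ and $g(\cdot)$ are finite infima of affine functions. They are concave and hence continuous for $d>0$, which proves (c).

Finally, a stationary policy of finite average cost regenerates at $(0,0)$. Its value $\mathbb E_x\int_0^\tau(c_t-g)\,dt$ is at least $h(x)$. Conditioning on the first jump shows that this inequality is strict at a nonempty state where it takes a non-optimal action, and at every state leading there before $\tau$. By (1) at $(0,0)$, any reachable non-optimal action therefore makes the expected integral of $c_t-g$ over a cycle positive. This completes (b). ∎

## III. Characterization of the Optimal Policy

**Theorem 1.** *Suppose that $m_1=1$ or $d\le1/m_2$. There is a nondecreasing function $s$, with values in $\{m_2,m_2+1,\dots,\infty\}$, such that queue 1 is optimal in state $(i,j)$ if and only if $j\ge s(i)$.*

**Remark 1.** In other words, (S) holds under either hypothesis, including in states where the two actions tie.

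The proof rests on one identity. Write $D^\pm=\max(\pm D,0)$, and note that

$$\min\{d+h(i+2,j),\,h(i+1,j+1)\}=h(i+1,j+1)-D^-(i+1,j),$$

$$\min\{d+h(i+1,j+1),\,h(i,j+2)\}=d+h(i+1,j+1)-D^+(i,j+1).$$

Subtracting (1) at $(i,j+1)$ from (1) at $(i+1,j)$ therefore gives

$$
\begin{aligned}
\bigl(\lambda+\mu_1(i)+\mu_2(j)\bigr)D(i,j)={}&\lambda D^+(i,j+1)-\lambda D^-(i+1,j)\\
&+\mu_1(i)D(i-1,j)+\mu_2(j)D(i,j-1)\\
&+\mathbf 1\{j<m_2\}B(i,j)-\mathbf 1\{i<m_1\}A(i,j).
\end{aligned}\tag{2}
$$

The next proposition holds for all parameters. In each part, a violation would force $|D|$ to grow geometrically, which Lemma 1(a) forbids.

**Proposition 1.**

*(a) (Columns.) Let $j\ge m_2$. If $i\ge1$, assume $D(i-1,k)\le0$ for all $k\ge j$. Then $D(i,k)\le D^+(i,k-1)$ for all $k\ge j$.*

*(b) (Rows.) Let $i\ge m_1$ or $j<m_2$. If $j\ge1$, assume $D(l,j-1)\ge0$ for all $l\ge i$. If $i\ge1$, assume $D(i-1,j)>0$. Then $D(l,j)>0$ for all $l\ge i$.*

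*Proof.* (a) Suppose $D(i,k)>D^+(i,k-1)$ for some $k\ge j$. Then (2) gives

$$\lambda D^+(i,k+1)\ge\bigl(\lambda+\mu_1(i)\bigr)D(i,k)+\mathbf 1\{i<m_1\}A(i,k)\ge\Bigl(\lambda+\frac1{1+d}\Bigr)D(i,k).$$

For $i=0$, the last step uses $D\le d+A\le(1+d)A$. The supposition now holds at $k+1$, so the growth continues geometrically.

(b) Put $y_l=-D(l,j)$, and let $l\ge i$. If $j\ge m_2$, the last line of (2) at $(l,j)$ vanishes and $\mu_2(j)\ge1$. If $j<m_2$, that line is at least $B-A=d+y_l$. So whenever $y_l\ge0$,

$$\lambda y_{l+1}^+\ge(\lambda+1)y_l+\mu_1(l)(y_l-y_{l-1})+d\,\mathbf 1\{j<m_2\}.$$

Take the first $l\ge i$ with $y_l\ge0$, if there is one. The last two terms are nonnegative, and at least one is positive. Thus $y_{l+1}>y_l\ge0$, and the same inequality gives geometric growth from there on. ∎

*Proof of Theorem 1.* Apply Proposition 1(b) with $i=0$ to rows $0,\dots,m_2-1$ in turn. For all parameters, this gives

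$$D(i,j)>0\qquad\text{whenever } j<m_2.\tag{3}$$

Call a state $(i,j)$ with $i\ge m_1-1$ and $j\ge m_2$ a *corner* if

$$D(l,k)\le0\ \text{ for } l<i,\ k\ge j,\qquad D(l,k)>0\ \text{ for } l\ge i,\ k<j.$$

Every corner leads to another:

- If $D(i,j)\le0$, Proposition 1(a) gives $D(i,k)\le0$ for all $k\ge j$. So $(i+1,j)$ is a corner.
- If $D(i,j)>0$, Proposition 1(b) at $(i+1,j)$ gives $D(l,j)>0$ for all $l\ge i$. So $(i,j+1)$ is a corner.

Suppose $(m_1-1,m_2)$ is a corner. These steps then trace an infinite staircase from it. Put $s(i)=m_2$ for $i<m_1-1$. For other $i$, let $s(i)$ be the row in which the staircase steps from column $i$ to column $i+1$, or $\infty$ if it never does. Together with (3), this is the required function.

If $m_1=1$, then $(0,m_2)$ is a corner by (3), and the proof is complete.

Now let $d\le1/m_2$. It suffices to show, by induction on $i<m_1$, that $D(i,j)\le d$ for all $j$ and $D(i,j)\le0$ for $j\ge m_2$. By Proposition 1(a) and (3), column $i$ attains its maximum at some $j<m_2$. There the last line of (2) equals $d-D(i,j)$, so (2) gives $(i+1)D(i,j)\le id+d$. Hence the column is bounded by $d$.

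If $D(i,m_2)\ge0$, then (2) and Proposition 1(a) give

$$(i+m_2)D(i,m_2)\le m_2d-1.\tag{4}$$

So $D(i,m_2)\le0$, and Proposition 1(a) extends this to all higher rows. ∎

## IV. Characterization of the Switch Curve

### 1. Shape of the Switch Curve at the Boundary Region

According to [1, Theorem 2], the threshold is constant over the columns $i<m_1$. In fact it can move in the direction opposite to (S).

**Theorem 2.** *Let $m_1\ge2$, $m_2\ge1$ and $0<\lambda<m_1+m_2$. There are $d^*\ge1/m_2$ and $\varepsilon>0$ such that, for $d^*<d<d^*+\varepsilon$,*

$$D(0,m_2)>0>D(1,m_2).$$

*For these $d$, every optimal stationary policy chooses queue 2 in state $(0,m_2)$ and queue 1 in state $(1,m_2)$. If $\lambda<m_2$, then $d^*\le m_2/(m_2-\lambda)^2$.*

**Remark 2.** Adding a packet to queue 1 can thus make queue 1 the better choice. This refutes (S) and (J). It also rules out the variants of JSQ+b that count only waiting packets or use a constant threshold for $i<m_1$. Since $d^*\to1/m_2$ as $\lambda\to0$, the constant $1/m_2$ in Theorem 1 is the best one independent of $\lambda$.

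Write $m=m_2$. We use the identity

$$B(i+1,j)-B(i,j)=A(i,j+1)-A(i,j).\tag{5}$$

For $i<m_1$, subtracting (1) at $(i,j)$ from (1) at $(i+1,j)$ gives

$$
\begin{aligned}
\lambda[M(i+1,j)-M(i,j)]={}&A(i,j)-1+i\,[A(i,j)-A(i-1,j)]\\
&+\mu_2(j)[A(i,j)-A(i,j-1)].
\end{aligned}\tag{6}
$$

Theorem 2 will follow from the next proposition, whose first two parts hold for all $m_1\ge1$.

**Proposition 2.**

*(a) $A(i,j)>1$ in every state.*

*(b) The set $Z=\{d>0: D(0,m)\le0\}$ contains $(0,1/m]$ and is bounded. If $\lambda<m$, it is bounded by $m/(m-\lambda)^2$.*

*(c) If $m_1\ge2$ and $D(0,m)=0$, then $D(1,m)<0$.*

*Proof.* (a) Suppose $A(i,j)=1$. Lemma 1(a) forces $i<m_1$, and (6) gives

$$M(i+1,j)\le M(i,j)=\min\{d+1,\,B(i,j)\}.$$

If $M(i+1,j)=d+A(i+1,j)$, then $A(i+1,j)=1$. Otherwise $B(i+1,j)\le\min\{d+1,B(i,j)\}$. In that case $w_2(j)\le d$, and $A(i,j+1)=1$ by (5).

Repeating this gives an infinite path of right and up steps on which $A=1$. The path stays in $i<m_1$ and steps up only when $w_2(j)\le d$. This is impossible.

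(b) The inclusion was proved at (4). Now let $d\in Z$, and let $p_j$ be the distribution on $\{0,\dots,m\}$ proportional to $\lambda^j/j!$. Its mean is $\lambda(1-p_m)<m$, so $\lambda p_m>(\lambda-m)^+$.

Average (1) over the states $(0,j)$ with weights $p_j$. By (3), $M(0,j)=B(0,j)$ for $j<m$, so the terms in $B$ cancel. Since $M(0,m)=d+A(0,m)\ge d+1$,

$$g=\lambda(1-p_m)+\lambda p_mM(0,m)\ge\lambda+\lambda p_m d.\tag{7}$$

Choose $\lambda_1$ with $(\lambda-m)^+<\lambda_1<\min(m_1,\lambda p_m)$. Random splitting with rate $\lambda_1$ to queue 1 is stable, so $g\le C+\lambda_1d$ with $C$ independent of $d$. With (7), this bounds $d$.

If $\lambda<m$, sending every packet to queue 2 gives

$$g\le\lambda+p_m\sum_{k\ge1}k(\lambda/m)^k=\lambda+\lambda p_m\frac{m}{(m-\lambda)^2}.$$

With (7), this gives the stated bound.

(c) Put $u_j=D(0,j)$, $v_j=D(1,j)$ and $z_j=v_j-u_j$. Suppose that $u_m=0\le v_m$. We show that $A(1,m)-A(0,m)$ is both positive and nonpositive.

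By (3) and the supposition, $M=B$ at $(0,j)$ and $(1,j)$ for all $j\le m$. Put $S_j=B(1,j)-B(0,j)$. Then (5) and (6) give

$$\lambda S_j=A(0,j)-1+jS_{j-1}\qquad(0\le j\le m).$$

By (a), each of these $S_j$ is positive. Therefore

$$A(1,m)-A(0,m)=v_m+S_m>0.\tag{8}$$

For $j<m$, subtract (2) at $(0,j)$ from (2) at $(1,j)$. Since $m_1\ge2$, the last line of (2) is $d-D$ in both states, and we get

$$(\lambda+j+2)z_j=\lambda z_{j+1}+jz_{j-1}.$$

A positive maximum of $z_0,\dots,z_m$ thus cannot occur at $j<m$. Hence $z_{m-1}\le z_m=v_m$.

Proposition 1(a) gives $u_k\le0$ for all $k\ge m$, and then $v_{m+1}\le v_m$. So (2) at $(0,m)$ and at $(1,m)$ yields

$$A(0,m)=mu_{m-1},\qquad A(1,m)\le mv_{m-1}-(m+1)v_m.$$

Consequently $A(1,m)-A(0,m)\le mz_{m-1}-(m+1)v_m\le0$, contradicting (8). ∎

*Proof of Theorem 2.* Let $d^*=\sup Z$. Proposition 2(b) gives the bounds on $d^*$. By continuity, $D(0,m)=0$ at $d=d^*$. There, Proposition 2(c) gives $D(1,m)<0$. Also, Proposition 1(a) and (2) give $(\lambda+m)D(0,m+1)\le-A(0,m+1)<0$.

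Both strict inequalities persist for $d$ slightly above $d^*$, where $D(0,m)>0$ by the definition of $d^*$.

By Lemma 1(b), an optimal stationary policy takes an optimal action in every state it reaches. Successive arrivals therefore take it from $(0,0)$ through $(0,m)$ and $(0,m+1)$ to $(1,m+1)$. A departure from queue 2 then takes it to $(1,m)$. It reaches both states in the theorem, so it must act there as claimed. ∎

### 2. Shape of the Switch Curve for Single Channels

For $m_1=m_2=1$, Theorem 1 provides a switch curve. Even then, the curve need not be the straight line required by (J).

**Theorem 3.** *Let $m_1=m_2=1$ and $1\le\lambda<2$. There is a nonempty open set of values of $d$ for which no JSQ+b policy is optimal.*

**Remark 3.** If (J) held for every $d$, a whole diagonal of states would have to change action at a single value of $d$. The next proposition excludes this.

**Proposition 3.** *Under the hypotheses of Theorem 3, the following sets are disjoint:*

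$$G_-=\{d>0: D(i,j)\le0\text{ whenever } j\ge i+1\},$$

$$G_+=\{d>0: D(i,j)\ge0\text{ whenever } j\le i+1\}.$$

*Proof.* Suppose $d$ lies in both, and put $\varphi(i,j)=h(i,j)+d\,i$. Equation (1) becomes

$$
\begin{aligned}
g={}&i+j+d\mu_1(i)+\lambda\bigl[\min\{\varphi(i+1,j),\varphi(i,j+1)\}-\varphi(i,j)\bigr]\\
&+\mu_1(i)[\varphi(i-1,j)-\varphi(i,j)]+\mu_2(j)[\varphi(i,j-1)-\varphi(i,j)].
\end{aligned}\tag{9}
$$

For $j\ge i+1$, compare each state with its mirror image in the line $j=i+1$ by setting

$$F(i,j)=\varphi(i,j)-\varphi(j-1,i+1).$$

Then $F(i,i+1)=0$ and $F(i,i+2)=-D(i,i+1)=0$.

For $j\ge i+2$, queue 1 is optimal at $(i,j)$ and queue 2 is optimal at its mirror image. If also $i\ge1$, subtracting (9) at these two states gives

$$F(i-1,j)=(\lambda+2)F(i,j)-\lambda F(i+1,j)-F(i,j-1).$$

Induction on $j-i$ shows that $F\equiv0$. The same subtraction with $i=0$ now leaves only $d=\varphi(j-1,1)-\varphi(j-1,0)$. Thus $B(i,0)=d$ for every $i\ge1$.

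For $i\ge1$ and $j\le i$, queue 2 is optimal at both $(i,j)$ and $(i,j+1)$. Subtract (1) at these states and use (5). With the convention $B(i,-1)=0$,

$$\lambda[B(i,j+1)-B(i,j)]=[B(i,j)-B(i-1,j)]+[B(i,j)-B(i,j-1)]-1.$$

By induction on $j$, $B(i,j)$ has a common value $\beta_j$ for all $i>j$. With $\beta_{-1}=0$, the increments $\delta_j=\beta_j-\beta_{j-1}$ satisfy $\lambda\delta_{j+1}=\delta_j-1$. They tend to $-\infty$ if $\lambda=1$, and to $-1/(\lambda-1)$ if $\lambda>1$. Either way $\beta_j\to-\infty$, contradicting $B\ge1$. ∎

*Proof of Theorem 3.* Both sets are closed in $(0,\infty)$ by Lemma 1(c). For $d<1$, (4) shows that $D(0,1)<0$, so $d\notin G_+$. By Proposition 2(b), large values of $d$ are not in $G_-$. Since $(0,\infty)$ is connected, these disjoint closed sets cannot cover it. The complement of their union is therefore open and nonempty.

A JSQ+b policy can reach every state from $(0,0)$, because a run of arrivals makes both queues arbitrarily long. If it is optimal, Lemma 1(b) says that it takes an optimal action everywhere. This puts $d$ in $G_-$ when $b<1$, and in $G_+$ when $b\ge1$. ∎

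## V. Numerical Examples

These examples follow from the theorems and involve no truncation of the state space.

For $(m_1,m_2)=(2,1)$ and $\lambda=0.1$, statement (S) holds for all $d\le1$. It fails on an interval whose left end lies between $1$ and $100/81\approx1.235$.

The experiments in [1] use group sizes $(10,6)$ and $(1,1)$ at loads of 60% and 75%. Theorem 2 covers the first pair of sizes at both loads, and Theorem 3 covers the second. In all four cases, (J) fails on an interval of values of $d$. We make no claim about the particular values of $d$ plotted there, or about how much delay JSQ+b loses.

## VI. Conclusion

The optimality theorem for JSQ+b in [1] is false as stated, and so is its switch-curve theorem. The switch-curve statement holds at all stable loads and all $d>0$ if and only if the slower path has a single channel. For arbitrary group sizes it holds when $d\le1/m_2$, and no larger bound works at every load. Its proof needs only identity (2), the bounds $A,B\ge1$ and polynomial growth.

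We have not decided whether each column has a single threshold when $m_1\ge2$ and $d>1/m_2$. Nor have we determined the full set of parameters for which JSQ+b is optimal.
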